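# A One-Period Proof of Convergence for Unbiased Gradient Low-Rank Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank gradient projection reduces the memory needed to train large language models, but a subspace computed from noisy gradients can prevent convergence. Pan et al. (2025) proved that their method, GaLore Unbiased with Muon (GUM), converges at the same order as Muon. We give a short, self-contained proof of their theorem. It treats each sampling period as one step and compares the normalized momentum with one matrix, the gradient at the start of the period. There is no tracking-error recursion, no restart bias to absorb, and no transfer of projected gradient norms between iterates. The noise is handled by the triangle inequality. Under the original assumptions we recover the full bound, with explicit constants. A different parameter choice in the same proof improves the dependence on the sampling probability.

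## 1 Introduction

Optimizer states take up much of the memory used in training large language models. GaLore (Zhao et al., 2024) shrinks them by working in the leading singular subspace of a stochastic gradient. When noise determines that subspace, however, the method can fail to converge (He et al., 2025).

GUM (Pan et al., 2025) repairs this with a coin flip. In each period of $K$ iterations it restarts the momentum and runs Muon (Jordan et al., 2024), either in the GaLore subspace or, with probability $q$, in its orthogonal complement. The main theorem of that paper is an $\mathcal O(T^{-1/4})$ stationarity bound with no explicit dimension factor.

The original proof follows the error between the momentum and the current gradient, which creates two difficulties. First, the current gradient depends on the coin, so the estimates must afterwards be moved back to the start of the period. Second, each restart leaves an error proportional to the gradient itself. This error must be absorbed into a descent term that carries the small factor $\alpha=\min\{q,1-q\}$.

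Both difficulties can be avoided. The matrix sign ignores scale, so the momentum may be replaced by a convex combination of the period's stochastic gradients. Each of these is, up to noise, close to the gradient at the start of the period, and that gradient is independent of the coin. Our contributions are the following.

- We prove Theorem 1 of Pan et al. (2025) from one descent inequality per period. We use no lemma from that paper or from any other convergence analysis.
- The descent inequality holds for every step size, every period length and every momentum parameter in $[0,1]$. No condition links these parameters to $q$.
- As a by-product, a tuning that does not depend on $q$ reduces the factor $\alpha^{-5/4}$ in the leading term to $\alpha^{-1}$.

## 2 Related Work

**Low-Rank Methods with Guarantees.** The only earlier proof of the GUM theorem that we know is in Appendix B of Pan et al. (2025). We keep its idea of averaging over the coin at the start of a period. The closest later analysis is that of DRAM (Bai et al., 2026), a restarted Muon method with partly random subspaces. It also splits the momentum error into initialization, drift and noise terms, and it accumulates projected gradient norms along each period. Its rate is inversely proportional to a coverage factor, like our improved rate, but it assumes a Frobenius variance bound and contains a rank factor. Yang et al. (2026) analyze a different method, which adds a residual gradient step to projected Muon.

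**Muon Optimizer.** The usual momentum-tracking argument comes from Cutkosky and Mehta (2020) and was adapted to Muon by Li and Hong (2025). Our inequality (9) is a projected form of their basic estimate. Normalizing the momentum weights is the bias correction of Kingma and Ba (2015). It has already been used to analyze Muon-type methods by Gaponov et al. (2026, Appendix B.3) and Yang et al. (2026). Viewing a whole cycle as one inexact step is classical for incremental gradient methods (Bertsekas and Tsitsiklis, 2000). Our simplification comes from combining these last two devices.

**Matrix-Valued Noise.** The noise estimate we need is known. Pan et al. (2025) derive it from a weighted trace inequality of An et al. (2025). We prove it by running the coordinatewise argument for signSGD (Bernstein et al., 2018) on the rows of the noise in a suitable basis.

## 3 Algorithm

### 3.1 Notation

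We write $\|\cdot\|_{\rm op}$ for the spectral norm, $\|\cdot\|_*$ for the trace norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Recall that $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op}$, and that $\|\Pi X\|_*\le\|X\|_*$ for an orthogonal projection $\Pi$.

If $X=U_1\Sigma U_2^\top$ is a compact SVD, let $\operatorname{msign}(X)=U_1U_2^\top$, with $\operatorname{msign}(0)=0$. This matrix has the same column space as $X$, is unchanged when $X$ is multiplied by a positive number, and satisfies

$$\|\operatorname{msign}(X)\|_{\rm op}\le1,\qquad \langle X,\operatorname{msign}(X)\rangle=\|X\|_* .$$

### 3.2 GaLore Unbiased with Muon

As in the original theorem, the variable is one matrix $W\in\mathbb R^{m\times n}$ with $m\le n$. Fix a starting point $W_0$, a rank $r$, and $q\in(0,1)$. Within period $t$, write $X_k=W_{tK+k}$ and let $G_k$ be the stochastic gradient queried at $X_k$.

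**Algorithm 1 (One period of GUM; Pan et al., 2025).**

1. Let $P\in\mathbb R^{m\times r}$ contain the top $r$ left singular vectors of $G_0$, and set $R_{-1}=0$.
2. Draw $\xi\sim\mathrm{Bernoulli}(q)$, independently of everything so far.
3. For $k=0,\dots,K-1$, apply (1) if $\xi=0$ and (2) if $\xi=1$:

$$R_k=\beta R_{k-1}+\tfrac1{1-q}P^\top G_k,\qquad X_{k+1}=X_k-\eta P\,\texttt{NewtonSchulz}(R_k), \tag{1}$$

$$R_k=\beta R_{k-1}+\tfrac1{q}(I-PP^\top)G_k,\qquad X_{k+1}=X_k-\eta\,\texttt{NewtonSchulz}(R_k). \tag{2}$$

Put $\Pi=PP^\top$ if $\xi=0$, and $\Pi=I-PP^\top$ if $\xi=1$. The two branches then have a common form.

**Lemma 1 (GUM follows an average).** *Suppose that $\texttt{NewtonSchulz}=\operatorname{msign}$ and $\beta\in[0,1]$. Then*

$$X_{k+1}=X_k-\eta\operatorname{msign}(\Pi M_k),\qquad M_k=\sum_{i=0}^k w_{k,i}G_i,$$

*for deterministic weights $w_{k,i}\ge0$ with $\sum_i w_{k,i}=1$ and $\sum_i w_{k,i}^2\le 1-\beta+\frac1{k+1}$.*

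## 4 Convergence Analysis of GUM

We minimize a differentiable function $f$ under the four assumptions of Pan et al. (2025).

**Assumption 1 (Lower bound).** $f\ge f^*$ for some finite $f^*$.

**Assumption 2 (Smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

**Assumption 3 (Gradient noise).** For a fixed $V\in\mathbb R^{m\times n}$, the error $N=G(W)-\nabla f(W)$ of each query satisfies $\mathbb E[N]=0$ and $\mathbb E[NN^\top]\preceq VV^\top$.

**Assumption 4 (Exact Newton–Schulz).** $\texttt{NewtonSchulz}=\operatorname{msign}$.

As usual, each query uses a fresh sample, so Assumption 3 holds conditionally on the past. Write

$$\Delta=f(W_0)-f^*,\qquad \sigma=\|V\|_*,\qquad \alpha=\min\{q,1-q\}.$$

We take $L,\Delta>0$, since otherwise $\nabla f(W_0)=0$. For a horizon $T\ge1$ and a tuning constant $a\in(0,\frac12]$, set

$$K=\left\lceil\max\left\{1,\min\left\{\frac{\sigma\sqrt T}{\sqrt{aL\Delta}},\,T\right\}\right\}\right\rceil,\quad \beta=\max\left\{0,1-\frac2{aK}\right\},\quad \eta=\sqrt{\frac{\Delta}{TL\left(\frac{K+1}2+aK\right)}}. \tag{3}$$

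For $a=\alpha$ this is the original parameter choice, with $K$ rounded, $\beta$ kept nonnegative, and an inverted fraction in $\eta$ corrected. Appendix B explains these corrections.

**Theorem 1 (Non-convex convergence).** *Let Assumptions 1–4 hold. For every $T\ge1$ and $a\in(0,\frac12]$, GUM with parameters (3) satisfies*

$$\min_{0\le s\le T-1}\mathbb E\|\nabla f(W_s)\|_*\le\frac1\alpha\left[5\sqrt{\frac{L\Delta}T}+11\left(\frac{L\Delta\sigma^2}{aT}\right)^{1/4}+\frac{6\sigma}{\sqrt{aT}}\right]. \tag{4}$$

The proof is in Appendix A. At $a=\alpha$, the right side of (4) is

$$\frac5\alpha\sqrt{\frac{L\Delta}T}+11\left(\frac{L\Delta\|V\|_*^2}{\alpha^5T}\right)^{1/4}+\frac{6\|V\|_*}{\sqrt{\alpha^3T}},$$

which is the bound of Pan et al. (2025, Theorem 1), term by term. Their statement leaves the gradient norm unlabeled. We use the trace norm, as their proof does, and it dominates the Frobenius and spectral norms.

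At $a=\frac12$, the parameters do not depend on $q$ and every term carries only the factor $1/\alpha$. The last term of (4) can also be deleted, as we note after the proof. What remains is $1/\alpha$ times the rate of full-parameter Muon under the same assumptions (Tao et al., 2026).

Table 1 shows where the proof becomes simpler. Its third row also explains the improved rate. Absorbing the restart bias requires $(1-\beta)K$ to be of order at least $1/\alpha$, and this requirement produces the extra powers of $\alpha$.

**Table 1.** The two proofs compared. Lemma numbers in the middle column are those of Pan et al. (2025).

| Task | Original proof | This proof |
|---|---|---|
| Descent | Once per iteration (Lemma 3) | Once per period |
| Momentum error | Recursion, unrolled and then bounded (Lemmas 4 and 6) | Convex combination compared with one matrix |
| Restart bias | Absorbed into the descent term | Does not arise |
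| Dependence of later gradients on the coin | Projected norms moved back to the period's start | Does not arise |
| Noise | Imported trace inequality with an inverse matrix weight (Lemma 5) | Triangle inequality over rows |
| Averaging over the coin | Subadditivity of the trace of the matrix square root (Lemma 7) | Triangle inequality |

## 5 Conclusions

One period of GUM is an inexact descent step for the gradient at its starting point. In expectation, the coin retains at least an $\alpha$ fraction of that gradient's trace norm. The error comes from the distance travelled and from a weighted average of the noise. These observations give the whole convergence theorem.

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

Let $b_k=1+\beta+\dots+\beta^k$ and $w_{k,i}=\beta^{k-i}/b_k$, with $0^0=1$. Since $P^\top P=I$, multiplying a compact SVD of $R_k$ by $P$ shows that $P\operatorname{msign}(R_k)=\operatorname{msign}(PR_k)$ in (1). Both $PR_k$ in (1) and $R_k$ in (2) are positive multiples of $\Pi M_k$, which gives the update.

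Since $1=(1-\beta)b_k+\beta^{k+1}$ and $b_k\ge(k+1)\beta^{k+1}$,

$$\sum_i w_{k,i}^2\le\max_i w_{k,i}=\frac1{b_k}\le1-\beta+\frac1{k+1}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Each step has spectral norm at most $\eta$. The first $T$ iterates therefore stay in a fixed bounded set, and all expectations below are finite. Integrating Assumption 2 along a segment gives the usual inequality

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_{\rm op}^2. \tag{5}$$

**Lemma 2 (Trace norm of noise).** *If a random matrix $Z$ satisfies $\mathbb E[ZZ^\top]\preceq c^2VV^\top$ with $c\ge0$, then $\mathbb E\|Z\|_*\le c\sigma$.*

*Proof.* Let $u_1,\dots,u_m$ be an orthonormal basis of left singular vectors of $V$, with singular values $s_1,\dots,s_m$. In the decomposition $Z=\sum_j u_j(Z^\top u_j)^\top$, the $j$th term has trace norm $\|Z^\top u_j\|_2$. Hence

$$\mathbb E\|Z\|_*\le\sum_j\mathbb E\|Z^\top u_j\|_2\le\sum_j\sqrt{u_j^\top\mathbb E[ZZ^\top]u_j}\le c\sum_js_j=c\sigma.\qquad\blacksquare$$

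**Lemma 3 (One-period descent).** *For all $\eta>0$, $\beta\in[0,1]$ and $K\ge1$, each period satisfies*

$$\alpha\,\mathbb E\|\nabla f(X_0)\|_*\le\frac{\mathbb E[f(X_0)-f(X_K)]}{\eta K}+\frac32L\eta K+2\sigma\sqrt{1-\beta}+\frac{4\sigma}{\sqrt K}. \tag{6}$$

*Proof.* Put $g=\nabla f(X_0)$ and $D_k=\operatorname{msign}(\Pi M_k)$. We have $\|X_k-X_0\|_{\rm op}\le\eta k$, so (5), applied to the whole period, gives

$$f(X_0)-f(X_K)\ge\eta\sum_{k=0}^{K-1}\langle g,D_k\rangle-\tfrac12L\eta^2K^2. \tag{7}$$

The coin is independent of $(g,P)$. By the triangle inequality,

$$\mathbb E\|\Pi g\|_*=(1-q)\,\mathbb E\|PP^\top g\|_*+q\,\mathbb E\|(I-PP^\top)g\|_*\ge\alpha\,\mathbb E\|g\|_*. \tag{8}$$

Since $\Pi D_k=D_k$, we have $\langle M_k,D_k\rangle=\langle\Pi M_k,D_k\rangle=\|\Pi M_k\|_*$. Therefore

$$\langle g,D_k\rangle\ge\|\Pi M_k\|_*-\|M_k-g\|_*\ge\|\Pi g\|_*-2\|M_k-g\|_*. \tag{9}$$

This holds for every outcome, so it does not matter that $\Pi$ and $M_k$ both depend on $G_0$.

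Let $N_i=G_i-\nabla f(X_i)$. Because the weights sum to one,

$$M_k-g=\sum_{i=0}^kw_{k,i}\bigl(\nabla f(X_i)-g\bigr)+Z_k,\qquad Z_k=\sum_{i=0}^kw_{k,i}N_i .$$

The first sum has trace norm at most $L\eta k$, by Assumption 2. Each $N_i$ has mean zero given the past, so cross terms vanish and $\mathbb E[Z_kZ_k^\top]\preceq(\sum_iw_{k,i}^2)VV^\top$. Lemmas 1 and 2 now give

$$\mathbb E\|M_k-g\|_*\le L\eta k+\sigma\sqrt{1-\beta}+\frac\sigma{\sqrt{k+1}}. \tag{10}$$

Take expectations in (7), insert (8)–(10), and divide by $\eta K$. The bounds $\sum_{k<K}2k\le K^2$ and $\sum_{k<K}(k+1)^{-1/2}\le2\sqrt K$ give (6). $\blacksquare$

*Proof of Theorem 1.* Since $K\le T$, there are $\lfloor T/K\rfloor\ge T/(2K)$ complete periods. Average (6) over them. The function values telescope, and Assumption 1 gives

$$\alpha\min_{s<T}\mathbb E\|\nabla f(W_s)\|_*\le\frac{2\Delta}{\eta T}+\frac32L\eta K+2\sigma\sqrt{1-\beta}+\frac{4\sigma}{\sqrt K}. \tag{11}$$

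It remains to substitute (3). Put $A=\sqrt{L\Delta/T}$ and $x=\sigma/(A\sqrt a)$, so that $\min\{x,T\}\le K\le1+x$.

Since $\frac K2\le\frac{K+1}2+aK\le\frac{3K}2$, the first two terms of (11) total at most

$$\left(\sqrt6+\tfrac3{\sqrt2}\right)A\sqrt K\le5A+5A\sqrt x .$$

Since $1-\beta\le2/(aK)$ and $a\le\frac12$, the last two total at most

$$\frac{4\sqrt2\,\sigma}{\sqrt{aK}}\le\frac{6Ax}{\sqrt K}\le6A\sqrt x+\frac{6Ax}{\sqrt T}.$$

Finally, $A\sqrt x=(L\Delta\sigma^2/(aT))^{1/4}$ and $Ax=\sigma/\sqrt a$. Adding the two bounds proves (4). $\blacksquare$

**Remark (The last term of (4) can be deleted).** If $x\le T$, then $K\ge x$, so $6Ax/\sqrt K\le6A\sqrt x$ and the term does not appear. If $x>T$, let $g=\nabla f(W_0)$ and apply (5) with $X=W_0$ and $Y=W_0-L^{-1}\|g\|_*\operatorname{msign}(g)$. This gives $\|g\|_*\le\sqrt{2L\Delta}\le A\sqrt{2x}$, which the second term of (4) already covers.

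## B The Original Parameter Choice

This appendix is not used in the proof. It records how our statement relates to the printed one.

**Signs and rounding.** The updates in Section 3 of Pan et al. (2025) are printed with $+\eta$. We use $-\eta$, as do their Lemma 1 and their convergence proof. We round $K$ up to an integer and do not require it to divide $T$. The symbols $\sigma$ and $L$ in their formula for $K$ are read as $\|V\|_*$ and $L_{\rm op}$.

**Step size.** Their final parameter display gives the reciprocal of the $\eta$ in (3), which would grow with $T$. The value in (3), with $a=\alpha$, is the one that minimizes the bound immediately preceding their display.

**Momentum.** Their value $\beta=1-2/(\alpha K)$ agrees with (3) whenever $\alpha K\ge2$, and their proof assumes $\alpha K>2$. Outside this range the formula is negative, and without truncation the bound cannot hold with an absolute constant.

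For example, take $m=n=r=1$, $f(w)=\sin w$, $W_0=0$, $q=\frac14$, exact gradients, and the valid noise bound $V=T^{-1/2}$. Then $L=\Delta=1$. For $T\ge2$, the untruncated parameters are $K=2$, $\beta=-3$ and $\eta=(2T)^{-1/2}$. Each period either stays at $0$ or moves $0\to-\eta\to0$. Every gradient is thus at least $\cos\eta$, which tends to $1$, while the claimed bound tends to $0$. With the truncation, Theorem 1 covers every $T$ and $q$.

## C Limitations

Like the original theorem, our result concerns updates (1) and (2) with exact orthogonalization, and its tuning uses $T$, $L$, $\Delta$ and $\|V\|_*$. We do not analyze a finite number of Newton–Schulz iterations, and we do not claim that the factor $1/\alpha$ is optimal.
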